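# A Second Readout Frequency Narrows the Hard Phase of a Quantum Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum perceptron that thresholds a single tone of frequency $\lambda$ is learned by message passing only at training loads of order $e^{\lambda^2}/\lambda^4$. We ask whether this threshold survives when the readout contains $d\ge2$ incommensurate frequencies, all of order $\lambda$, and prove that generically it does not. Exactly two generic behaviors occur, according to whether the frequency vector is somewhere tangent to the zero set of the readout. With a tangency, the state-evolution threshold is of order $\lambda^{(d+1)/(d-1)}$. Without one, its logarithm is of order $\lambda^{2/(2d-1)}$. For two tones we locate the boundary between these regimes and compute the leading term of the stretched exponential. Adding a weaker and faster tone can thus reduce the required load from $e^{\lambda^2}/\lambda^4$ to $\lambda^3$.

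## I. Introduction

The output of a parametrized quantum circuit is a trigonometric polynomial in its rotation angles [1]. Benatti, Gharahi, Gramegna, Mancini and Parisi [2] studied the simplest case, a perceptron with label $\operatorname{sgn}\sin(\lambda h)$, where $h$ is the weighted input. In equilibrium it learns from about $\log_2\lambda$ examples per weight. Generalized approximate message passing (GAMP) instead stays near chance up to the spinodal $\alpha^+_{\rm sp}\simeq0.409\,e^{\lambda^2}/\lambda^4$, and the loads in between form a hard phase. Related hardness results are known for binary weights [3] and for noisy periodic neurons [4,5].

These works concern one frequency. Reference [2] anticipates similar behavior for any circuit dominated by high frequencies, with a complexity set by the spectrum. The general theory of such models [6,7] treats a fixed labeling rule and does not say how the threshold grows with $\lambda$.

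Here we ask how wide the hard phase is when there are several frequencies. We find that (i) a hard phase persists; (ii) its width is polynomial in $\lambda$ for an open set of readouts; (iii) it is a stretched exponential for almost all the others, including small generic perturbations of the single tone; (iv) both behaviors occur with the same frequencies, so the spectrum alone does not determine the threshold.

The mechanism is intermodulation: the sign of a sum of fast tones contains slow combination tones, as is classical in communications engineering [8,9]. The closest mathematical work is by Dolgopyat and Fayad [10]. The exponent in (ii) is the one they found for ergodic integrals over strictly convex bodies, and we borrow their lattice description of resonances and their use of a random shape parameter. A learning threshold also requires lower bounds at all overlaps simultaneously, and our sets are not convex. The balance between small divisors and exponential decay behind (iii) is familiar from separatrix splitting [11]. We show that it is sharp for generic readouts by applying Picard–Lefschetz theory to the Fourier coefficients of the classifier.

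## II. Model

We keep the input register of Ref. [2], which encodes $\boldsymbol x\in\{\pm1\}^N$, and use $d\ge2$ readout qubits prepared in $|{+1}\rangle$. The gate is

$$
U=\exp\Big(-\frac i2\,\lambda\,\hat{\boldsymbol w}\cdot\boldsymbol\sigma_z\otimes\sum_{j=1}^d\omega_j\,\sigma_y^{({\rm out},j)}\Big),\qquad \hat{\boldsymbol w}=\frac{\boldsymbol w}{\|\boldsymbol w\|}.
$$

It rotates readout qubit $j$ by $\theta_j=\lambda\omega_jh$, where $h=\hat{\boldsymbol w}\cdot\boldsymbol x$. On that qubit, $1,\sigma_z,\sigma_x$ have expectations $1,\cos\theta_j,\sin\theta_j$.

Let $\mathcal P_D$ be the space of real trigonometric polynomials on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ of degree at most $D\ge1$ in each angle. The expectations of readout observables are exactly the elements of $\mathcal P_1$, and $D$ qubits per frequency give $\mathcal P_D$. For $f\in\mathcal P_D$ the classifier is

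$$
s(h)=F(\lambda\omega h),\qquad F=\operatorname{sgn}f. \tag{1}
$$

As in Ref. [2], expectation values are taken to be exact.

Call $f$ *regular* if $\Sigma=\{f=0\}$ is nonempty and $\nabla f\neq0$ on $\Sigma$. By Sard's theorem, almost every $f$ that changes sign is regular. For regular $f$, the pair $(f,\omega)$ is *tangent* if $\omega\cdot\nabla f$ vanishes somewhere on $\Sigma$, and *transversal* otherwise.

Both classes contain open sets. If $\Sigma$ has a small spherical component, every $\omega$ is tangent. If $\omega_1\ne0$, all readouts near $\sin\theta_1$ are transversal.

## III. Teacher-student setting

A teacher drawn uniformly from the sphere labels $P=\alpha N$ independent random inputs using (1). The student knows $f,\omega,\lambda$ and must infer the weights.

Let $t,z$ be independent standard Gaussians, and define the smoothed classifier

$$
s_v(b)=\mathbb E_z\,s(b+\sqrt v\,z).
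$$

For Gaussian local fields, a student with overlap $r$ has generalization error

$$
\varepsilon_\lambda(r)=\tfrac12\,\mathbb E_t\big[1-s_{1-r}(\sqrt r\,t)^2\big].
$$

The classifier varies on the scale $1/\lambda$. We therefore fix $\delta>0$ and say that the student has learned when its overlap exceeds $r_\delta=1-\delta/\lambda^2$. The error at this overlap is small when $\delta$ is small (Appendix A). All results hold for every fixed $\delta$.

## IV. Replica-symmetric solution

With $H_2$ the binary entropy, the replica-symmetric (RS) potential and the Fisher information are [2,6]

$$
\mathcal F_\lambda(r;\alpha)=\frac12\ln(1-r)+\frac r2-\alpha\,\mathbb E_tH_2\Big(\frac{1+s_{1-r}(\sqrt r\,t)}2\Big),
$$

$$
\mathcal J_\lambda(r)=\frac14\,\mathbb E_t\,\frac{s_{1-r}'(\sqrt r\,t)^2}{1-s_{1-r}(\sqrt r\,t)^2}.
$$

Equilibrium maximizes $\mathcal F_\lambda$. The state evolution of uninformed GAMP is

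$$
r_0=0,\qquad r_{n+1}=\frac{4\alpha\mathcal J_\lambda(r_n)}{1+4\alpha\mathcal J_\lambda(r_n)}. \tag{2}
$$

Its positive fixed points lie on the curve $\alpha_\lambda(r)=r/[4(1-r)\mathcal J_\lambda(r)]$. For Gaussian inputs, (2) is known to describe GAMP as $N\to\infty$ [12] and to be optimal among general first-order methods [13].

We define $\alpha^+(\lambda)$ as the infimum of the loads at which the sequence (2) exceeds $r_\delta$. For the single tone at large $\lambda$, this is the upper spinodal of Ref. [2]. Our theorems concern this recursion and use no replica assumption.

The threshold depends on the arithmetic of the frequencies, so we describe it in probability. For random positive quantities, $A_\lambda\asymp B_\lambda$ means

$$
\lim_{C\to\infty}\ \limsup_{\lambda\to\infty}\ \mathbb P\big(A_\lambda/B_\lambda\notin[C^{-1},C]\big)=0.
$$

## V. Results

*Tangent readouts.*—Let $(f,\omega)$ have any absolutely continuous law on $\mathcal P_D\times\mathbb R^d$ concentrated on tangent pairs. Then (Theorem 1, Appendix C)

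$$
\alpha^+(\lambda)\asymp\lambda^{\gamma},\qquad \gamma=\frac{d+1}{d-1}. \tag{3}
$$

To see where the exponent comes from, note that the Fourier mode $k\in\mathbb Z^d$ of $F$ oscillates at frequency $\lambda k\cdot\omega$. This first becomes of order one at $|k|\sim\lambda^{1/(d-1)}$. A tangency gives that mode a power of order $|k|^{-(d+1)}$.

*Transversal readouts.*—If the law is instead concentrated on transversal pairs, then (Theorem 2, Appendix D)

$$
\ln\alpha^+(\lambda)\asymp\lambda^{2/(2d-1)}. \tag{4}
$$

Setting $d=1$ formally recovers the exponent $\lambda^2$ of Ref. [2]. Together, (3) and (4) cover almost every nonconstant classifier (1).

In both regimes, the RS equilibrium has learned at load $O(\ln\lambda)$. Below the scales (3) and (4), the recursion remains at chance level (Proposition 1). The hard phase therefore persists, with a much smaller width.

*Two tones.*—Consider

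$$
s(h)=\operatorname{sgn}\big[\sin(\lambda h+\phi_1)+a\sin(\beta\lambda h+\phi_2)\big],\qquad0<a<1,\quad\beta>0. \tag{5}
$$

This readout is tangent exactly when $a\beta\ge1$. Theorem 1 also covers the two-tone family, where it gives $\alpha^+\asymp\lambda^3$ for generic amplitudes, phases and frequencies with $a\beta>1$.

For $a\beta<1$ we can fix $a$ and $\beta$ and obtain the leading constant. Put

$$
\rho=\sqrt{\frac{1-a^2\beta^2}{1-a^2}},\qquad
\tau=\frac12\ln\left|\frac{1+\rho}{1-\rho}\right|-\frac\beta2\ln\left|\frac{\beta+\rho}{\beta-\rho}\right|>0. \tag{6}
$$

If $\beta$ is Diophantine and the phases are uniform, then in probability (Theorem 3, Appendix E)

$$
\frac{\ln\alpha^+(\lambda)}{\Lambda}\to1,\qquad
\Lambda=\min_{\substack{m,n\in\mathbb Z_{\ge0}\\ m+n\ \rm odd}}\big[2\tau n+\lambda^2(m-\beta n)^2\big]. \tag{7}
$$

For badly approximable $\beta$, such as $\sqrt2$, the minimum $\Lambda$ is of order $\lambda^{2/3}$, however small the fixed amplitude $a$ is.

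*Frequencies growing with the dimension.*—In the tangent case we also prove that the linear signal $\kappa=\mathbb E[z\,s(z)]$ satisfies $\kappa^2\asymp\lambda^{-\gamma}$. For standard Gaussian inputs $\boldsymbol x^\mu$ with labels $\xi^\mu$, the Hebbian estimate $(P\kappa)^{-1}\sum_\mu\xi^\mu\boldsymbol x^\mu$ is unbiased for the teacher direction. Its mean squared error is at most $N/(P\kappa^2)$, so after normalization

$$
\mathbb E(1-r)\le \frac{2N}{P\kappa^2}.
$$

Thus $O(N\lambda^{2+\gamma})$ examples suffice for any fixed accuracy and confidence, uniformly in $N$. Generic tangent readouts remain learnable in polynomial time when $\lambda$ is any power of $N$.

## VI. Discussions

For these circuits, the cost of message passing depends on the measured observable as well as on the frequencies. Moving the amplitude in (5) across $1/\beta$ leaves the spectrum of the circuit unchanged, but changes the threshold from stretched exponential to cubic.

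Genericity cannot be dropped from (4). For $0<a<1$, let

$$
\Psi=e^{i\theta_1}\frac{e^{i\theta_2}+a}{1+ae^{i\theta_2}},\qquad f=|1+ae^{i\theta_2}|^2\operatorname{Im}\Psi\in\mathcal P_1 .
$$

Since $|\Psi|=1$, we have $F=\frac4\pi\sum_{n\ge1,\ n\ \rm odd}\operatorname{Im}\Psi^n/n$. For $\omega_1,\omega_2>0$, no frequency below $\lambda\omega_1$ appears. With uniform phases and $\omega_2/\omega_1$ irrational, Proposition 1 and (A1) then give $\ln\alpha^+\ge c\lambda^2$ with high probability.

Our lower bounds concern state evolution, and we do not prove hardness for all efficient algorithms. Other open problems are the classification of the exceptional readouts and the existence of limiting distributions in (3) and (4).

## Appendix A: Structure of the state evolution

Here we reduce the threshold to estimates on Fourier series. Throughout, $c,C>0$ may change from line to line. They do not depend on $\lambda$, on $k$, or on the parameters $\ell,L$ introduced below, unless a subscript indicates otherwise.

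We allow a phase $\phi\in\mathbb T^d$, so that $s(h)=F(\phi+\lambda\omega h)$, and define

$$
G(v)=v\,\mathbb E_t\,s_v'(\sqrt{1-v}\,t)^2,\qquad G(1)=\kappa^2 .
$$

**Proposition 1.** *Let $f$ be regular and let the entries of $\omega$ be rationally independent.*

*(a) $\mathcal J_\lambda$ is nondecreasing, $\varepsilon_\lambda$ is nonincreasing, and $G(v)\ge(v/v')G(v')$ for $v\le v'$.*

*(b) One has*

$$
\alpha^+\le\sup_{\delta/\lambda^2\le v\le1}\frac1{G(v)}\le\frac{\lambda^2}{\delta\kappa^2}.
$$

*(c) For fixed $v\in(0,1)$ and large $\lambda$, uniformly in $\phi$, one has $\alpha^+\ge c/G(v)$. Below the load $c/G(v)$, all iterates have error $\frac12(1-\hat F(0)^2)+o(1)$, the chance value.*

*(d) $\lim_{\delta\to0}\lim_{\lambda\to\infty}\varepsilon_\lambda(r_\delta)=0$. For large $\lambda$ and $\alpha\ge C\ln\lambda$, every maximizer of $\mathcal F_\lambda$ exceeds $r_\delta$.*

*Proof.* (a) Let $b_r$ be a Brownian motion. By the heat equation, $(x,y)=(s_{1-r}(b_r),s'_{1-r}(b_r))$ is a martingale for $r<1$. Apply Jensen's inequality to the convex functions $y^2/(1-x^2)$, $x^2$ and $y^2$. The same argument shows that $\mathbb E_tH_2$ is nonincreasing in $r$.

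(b) We have $4v\mathcal J_\lambda(1-v)\ge G(v)$. If $\alpha$ exceeds the stated supremum, the continuous map in (2) lies strictly above the diagonal on $[0,r_\delta]$. The iterates therefore leave this interval. The second inequality follows from (a).

(c) By Weyl's equidistribution theorem, $s_v\to\hat F(0)\in(-1,1)$ uniformly. Hence $\alpha_\lambda(1-v)\ge c/G(v)$. For $\alpha\le\alpha_\lambda(1-v)$, monotonicity makes $[0,1-v]$ invariant under (2). At both endpoints the error tends to the chance value.

(d) For $v=\delta/\lambda^2$ we have $s_v(b)=M_\delta(\phi+\lambda\omega b)$, where $M_\delta(\theta)=\mathbb E_zF(\theta+\sqrt\delta\,z\omega)$. This function is continuous, satisfies $|M_\delta|<1$, and tends to $F$ off $\Sigma$ as $\delta\to0$.

As $\lambda\to\infty$, averages over $t$ converge to averages over the torus. This proves the first claim. It also shows that $\mathbb E_tH_2$ at $r_\delta$ tends to a number $H(\delta)>0$, with $H(0^+)=0$.

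Choose $\delta'$ with $H(\delta')<H(\delta)/2$. Then

$$
\max_{r\le r_\delta}\mathcal F_\lambda\le-\alpha\,(H(\delta)+o(1)),\qquad
\mathcal F_\lambda(r_{\delta'})\ge-\ln\lambda-C-\alpha\,(H(\delta')+o(1)),
$$

which proves the second claim. ∎

For an effective frequency $\ell>0$, put $\nu_l=\ell\,l\cdot\omega$ for $l\in\mathbb Z^d$, and

$$
g_\ell(b)=\mathbb E_z\big[zF(\phi+\ell\omega(b+z))\big].
$$

This Gaussian convolution extends to an entire function of $b$. Its Fourier coefficients in $\phi$ are $\hat g_\ell(l)e^{i\nu_lb}$, where

$$
\hat g_\ell(l)=i\nu_le^{-\nu_l^2/2}\hat F(l).
$$

In particular $\kappa=g_\lambda(0)$. For $\ell=\lambda\sqrt v$ and $B=\sqrt{(1-v)/v}$,

$$
G(v)=\mathbb E_t\,g_\ell(Bt)^2,\qquad
\mathbb E_\phi G(v)=\sum_l|\hat g_\ell(l)|^2\le S_\ell:=\sum_l|\hat F(l)|^2\nu_l^2e^{-\nu_l^2/2}. \tag{A1}
$$

Finally, let $n$ be the outer normal of $\{f>0\}$ and $u=k/|k|$. The divergence theorem gives

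$$
\hat F(k)=\frac{2i}{(2\pi)^d|k|}\int_\Sigma e^{-ik\cdot\theta}\,(u\cdot n)\,dS. \tag{A2}
$$

## Appendix B: Local ensembles and resonances

Here we localize the randomness and find a slow Fourier mode.

In the *local ensemble* around $(f_0,\omega_0)$, the polynomial $f$ is uniform on a small cube $O$ centered at $f_0$. The vector $\omega$ is uniform on a small ball $W$ centered at $\omega_0\ne0$, and $\phi$ is uniform on $\mathbb T^d$. The three are independent.

The law of $(f(\cdot+\phi),\omega)$ dominates Lebesgue measure on $O\times W$. Statements involving $\asymp$ pass to countable mixtures and to absolutely continuous laws. It therefore suffices to prove (3) and (4) in some local ensemble around almost every pair.

In such an ensemble, $l\cdot\omega$ has density at most $C/|l|$ for $l\neq0$. A union bound gives

$$
\mathbb P\big(\exists\,l:\ 0<|l|\le R,\ |l\cdot\omega|\le x\big)\le CxR^{d-1}. \tag{B1}
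$$

Call $k\in\mathbb Z^d$ *odd* if $\sum_jk_j$ is odd.

**Proposition 2 (A slow mode).** *Fix a unit vector $u_0\perp\omega_0$ and a neighborhood $\mathcal U$ of $u_0$, and take $W$ small. Let $\ell$ be large and $L\ge2$. With probability at least $1-C/L$ there is an odd $k$, depending only on $\omega$, with*

$$
k/|k|\in\mathcal U,\qquad \tfrac12\le\ell\,k\cdot\omega\le1,\qquad \ell^{1/(d-1)}\le|k|\le L^C\ell^{1/(d-1)}.
$$

*Proof.* Put $R=C_0L^{d-1}$, $\ell'=4R\ell$ and $K'=(\ell')^{1/(d-1)}$. Let $l^\perp$ be the projection of $l$ on $\omega^\perp$. The map

$$
l\mapsto(l^\perp/K',\ \ell'\,l\cdot\omega)
$$

sends $\mathbb Z^d$ to a lattice of covolume $|\omega|$.

A nonzero lattice vector shorter than $1/L$ would have $|l|\le K'$ and $|l\cdot\omega|\le1/(L\ell')$. By (B1), this has probability at most $C/L$. Otherwise, Minkowski's second theorem bounds all successive minima by $CL^{d-1}$.

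The odd vectors contain a coset of $2\mathbb Z^d$. For $C_0$ large, every ball of radius $R$ therefore contains the image of an odd vector. Use the ball centered at $(C_1Ru,3R)$, where $u$ is the normalized projection of $u_0$ on $\omega^\perp$ and $C_1$ is large. ∎

We also use the Remez inequality for analytic functions [14,15]. The following form results from applying the three-circles theorem along a chain of balls.

**Remez inequality.** *Let $\mathcal M$ be a connected open subset of $\mathbb C^n$, $Q'\subset\mathcal M$ a compact set, and $Q\subset\mathcal M\cap\mathbb R^n$ a closed cube. Suppose $g$ is holomorphic on $\mathcal M$, $|g|\le1$, and $\max_{Q'}|g|\ge e^{-M}$ with $M\ge1$. Then, for all $L>0$,*

$$
\operatorname{vol}\{x\in Q:\ |g(x)|\le e^{-LM}\}\le Ce^{-cL}, \tag{B2}
$$

*where $c,C$ depend only on $\mathcal M,Q,Q'$.*

## Appendix C: Tangent readouts

We first bound the power in the slow modes from above. We then show that one slow mode carries comparable power and is not cancelled by the others. In this appendix $K=\ell^{1/(d-1)}$, so that $\ell^{-\gamma}=1/(\ell K^2)$.

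**Proposition 3 (Power in the slow modes).** *For $\ell\ge1$ and $L\ge2$,*

$$
\mathbb P(S_\ell>L^7\ell^{-\gamma})\le C/L.
$$

*For $M\ge1$, the terms of $S_\ell$ with $|l|>MK$ have total expectation at most $CM^{-2}\ell^{-\gamma}$.*

*Proof.* Since $\Sigma$ is smooth, $\|F(\cdot+y)-F\|_2^2\le C|y|$. Average this over a Gaussian $y$ of width $1/R$. Parseval's identity gives

$$
\sum_l\min(1,|l|^2/R^2)\,|\hat F(l)|^2\le C/R. \tag{C1}
$$

The density of $\nu_l$ is at most $C/(\ell|l|)$. Together with (C1) at $R=MK$, this proves the second claim.

For $0<|l|\le K$, set $x_l=L^{-1}(K/|l|)^{1/2}$. The probability that $|\nu_l|\le x_l$ for some such $l$ is at most $C\sum x_l/(\ell|l|)\le C/L$.

We have $\int_{|\nu|>x}\nu^2e^{-\nu^2/2}d\nu\le Cx^{-6}$. Outside that event, the terms with $|l|\le K$ therefore have total expectation at most

$$
\frac{CL^6}{\ell K^3}\,\mathbb E\sum_{|l|\le K}|l|^2|\hat F(l)|^2\le CL^6\ell^{-\gamma}.
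$$

Markov's inequality completes the proof. ∎

Let $\mathcal Q$ be the two-tone space, spanned by $\sin\theta_j,\cos\theta_j$ for $j=1,2$.

**Proposition 4 (Polynomially large coefficients).** *Work in $\mathcal P_D$, or in $\mathcal Q$ with $d=2$. For almost every tangent pair $(f_0,\omega_0)$, one can choose $u_0\perp\omega_0$, $\mathcal U$ and $O$ so that*

$$
\mathbb P_f\big(|\hat F(k)|\le\epsilon|k|^{-(d+1)/2}\big)\le C(\epsilon+1/|k|)^c
$$

*for all $\epsilon>0$ and all odd $k$ with $k/|k|\in\mathcal U$.*

*Proof.* Call a pair *good* if, for some unit $u_0\perp\omega$, the locally defined function $u_0\cdot\theta$ has critical points on $\Sigma$ and all are nondegenerate.

In $\mathcal P_D$, good pairs are dense among tangent pairs. Indeed, if $p$ is a point of tangency, add a small multiple of $\sum_j(1-\cos(\theta_j-p_j))$ to $f$. This makes the Gaussian curvature at $p$ nonzero without changing the normal $n(p)$. The Gauss map then covers a neighborhood of $n(p)$. By Sard's theorem, there is $u_0$ arbitrarily close to $n(p)$ with $\pm u_0$ regular values. A small change of $\omega$ makes it orthogonal to $u_0$.

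The tangent pairs that are not good thus form a semialgebraic set with empty interior, which is null.

In $\mathcal Q$, normalize to $f=\sin\theta_1+a\sin\theta_2$ and $\omega=(1,\beta)$, with $0<a<1$ and $\beta>0$. Tangency is equivalent to the solvability of

$$
a^2\sin^2\theta_2+a^2\beta^2\cos^2\theta_2=1,
$$

that is, to $a\beta\ge1$. At a tangency, $(\omega\cdot\nabla)^2f=-a(\beta^2-1)\sin\theta_2$. This is nonzero when $a\beta>1$, so all such pairs are good.

Near a good pair, stationary phase in (A2) gives, uniformly in $f\in O$ and $u=k/|k|\in\mathcal U$,

$$
|k|^{(d+1)/2}\hat F(k)=\sum_{j=1}^JA_j(f,u)\,e^{-ik\cdot p_j(f,u)}+O(1/|k|). \tag{C2}
$$

The critical points $p_j$ and the nonzero amplitudes $A_j$ are smooth in $(f,u)$. Since $\nabla f(p_j)$ is parallel to $u$, the derivative of $u\cdot p_j$ when $f$ moves in the direction $q$ is $-\chi_j(q)$, where

$$
\chi_j(q)=\frac{q(p_j)}{u\cdot\nabla f(p_j)}.
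$$

Suppose $\chi_i=\chi_j$ with $i\ne j$. Testing on the sine and cosine of each angle shows that $p_i=p_j+(\pi,\dots,\pi)$ and that the denominators are opposite. In $\mathcal P_D$, testing on $q=1$ excludes this. In $\mathcal Q$, the shift leaves the integrand of (A2) invariant because $k$ is odd. The two terms are then equal, and we merge them.

We can now choose $q$ for which the numbers $\chi_j(q)$ are distinct. Take $O$ with an edge parallel to $q$, and shrink $O$ and $\mathcal U$ so that these numbers stay separated.

Up to a fraction $O(1/|k|)$, divide $O$ into segments $\{f+xq/|k|:0\le x\le1\}$. On each segment, (C2) equals

$$
\sum_jA_j'e^{i\chi_j(q)x}+O(1/|k|),\qquad c\le|A'_j|\le C.
$$

These exponential sums belong to a compact family of nonzero entire functions. Apply (B2) with bounded $M$, then Fubini's theorem. ∎

From now on we use the local ensemble provided by Propositions 4 and 2.

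**Proposition 5 (Signal in a window).** *For large $\ell$, $2\le L\le\ell^c$ and $B\ge L^C$,*

$$
\mathbb P\Big(\frac1B\int_0^Bg_\ell(b)^2\,db<L^{-C}\ell^{-\gamma}\Big)\le\frac CL .
$$

*Proof.* The mode $k$ of Proposition 2 is independent of $f$. Proposition 4 therefore shows that, with probability at least $1-C/L$,

$$
|k|\le L^{C_1}K,\qquad|\hat g_\ell(k)|^2\ge L^{-C_1}\ell^{-\gamma}.
$$

Put $M=L^{C_1+2}$. By Proposition 3 and (B1), the following also hold with probability at least $1-C/L$:

$$
S_\ell\le L^7\ell^{-\gamma},\qquad
\sum_{|l|>MK}|\hat g_\ell(l)|^2\le \frac{L\,\ell^{-\gamma}}{M^2},\qquad
\min_{0<|l|\le2MK}|\nu_l|\ge\frac1{LM^{d-1}}.
$$

These events do not involve $\phi$. Write

$$
\frac1B\int_0^Bg_\ell(b)e^{-i\nu_kb}\,db=\hat g_\ell(k)e^{ik\cdot\phi}+E(\phi).
$$

Parseval's identity gives

$$
\mathbb E_\phi|E|^2\le\sum_{l\ne k}|\hat g_\ell(l)|^2\min\Big(1,\frac4{B^2\nu_{l-k}^2}\Big)
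\le\Big(\frac L{M^2}+\frac{4L^9M^{2d-2}}{B^2}\Big)\ell^{-\gamma}.
$$

For $B\ge L^C$ with $C$ large, this is at most $|\hat g_\ell(k)|^2/L$. Hence $|E|\le|\hat g_\ell(k)|/2$ with conditional probability at least $1-4/L$. The Cauchy–Schwarz inequality concludes the proof. ∎

**Theorem 1 (Tangent readouts).** *Let $(f,\omega)$ have an absolutely continuous law on $\mathcal P_D\times\mathbb R^d$, or on $\mathcal Q\times\mathbb R^2$, concentrated on tangent pairs. Then $\kappa^2\asymp\lambda^{-\gamma}$ and $\alpha^+\asymp\lambda^\gamma$.*

*Proof.* By (A1), Proposition 3 and Markov's inequality, $G(1)$ and $G(1/2)$ are $O(\lambda^{-\gamma})$ in probability. This bounds $\kappa^2$ from above and, by Proposition 1(c), bounds $\alpha^+$ from below.

*The linear signal.* Fix $L$ and $B=L^C$. With probability at least $1-C/L$, Proposition 5 gives

$$
\max_{[0,B]}|g_\lambda|\ge c_L\lambda^{-\gamma/2}.
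$$

For complex $b$, Parseval's identity gives $\mathbb E_\phi|g_\lambda(b)|^2\le e^{2(\operatorname{Im}b)^2}S_\lambda$. Integrate this over a bounded complex neighborhood of $[0,B]$, and apply Proposition 3 and Markov's inequality. By the mean value inequality, $|g_\lambda|\le C_L\lambda^{-\gamma/2}$ on a smaller neighborhood, with probability at least $1-C/L$.

On these events, (B2) provides $\epsilon_L>0$ such that $|g_\lambda(b)|\ge\epsilon_L\lambda^{-\gamma/2}$ outside a fraction $1/L$ of $[0,B]$. A real shift of $b$ is a translation of $\phi$, so every $g_\lambda(b)$ has the law of $\kappa$. Averaging over $b$ yields

$$
\mathbb P\big(|\kappa|<\epsilon_L\lambda^{-\gamma/2}\big)\le C/L. \tag{C3}
$$

*Intermediate overlaps.* It remains to exclude a bottleneck later in the recursion. Put

$$
v_j=(1+4^j)^{-1},\qquad j_0\le j\le j_1=\lfloor\tfrac34\log_2\lambda\rfloor .
$$

In (A1), this corresponds to $B=2^j$ and $\lambda^{1/4}/2\le\ell\le2^{-j}\lambda$.

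Apply Proposition 5 with $L=2^{\eta j}$. Choose $\eta>0$ so small that $L\le\ell^c$ and $L^C\le2^{j/4}$, and take $j_0\ge1/\eta$. The Gaussian density is bounded below on $[0,1]$ and $\gamma>1$. Hence, with probability at least $1-C2^{-\eta j_0}$,

$$
G(v_j)\ge c\,2^{3j/4}\lambda^{-\gamma}\qquad\text{for all }j_0\le j\le j_1 .
$$

Proposition 1(a) now covers all values of $v$:

- For $v_{j+1}\le v\le v_j$, it gives $G(v)\ge G(v_j)/4$.
- For $\delta/\lambda^2\le v\le v_{j_1}$, it gives $G(v)\ge c\lambda^{-1/2}\lambda^{9/16}\lambda^{-\gamma}\ge c\lambda^{-\gamma}$.
- For $v\ge v_{j_0}$, it gives $G(v)\ge v_{j_0}\kappa^2$, and (C3) applies.

Taking $j_0$ large but fixed, Proposition 1(b) yields $\alpha^+=O(\lambda^\gamma)$ in probability. ∎

## Appendix D: Transversal readouts

Here we show that the slow modes decay exponentially, and generically no faster.

**Proposition 6 (Exponential decay).** *Locally uniformly over transversal pairs,*

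$$
|\hat F(k)|\le Ce^{-c|k|+|k\cdot\omega|}.
$$

*Consequently, for $\ell\ge1$,*

$$
|\hat g_\ell(l)|\le Ce^{-c|l|-\nu_l^2/4}. \tag{D1}
$$

*Proof.* The integrand of (A2) is the restriction of the holomorphic $(d-1)$-form $e^{-ik\cdot\theta}\iota_u(d\theta_1\wedge\dots\wedge d\theta_d)$. This form is closed on the complex hypersurface $\{f=0\}$.

Let $p\in\Sigma$ and let $y\in\mathbb R^d$ be small. By transversality and the implicit function theorem, there is a smooth complex function $\zeta(p,y)$ with

$$
f(p+iy+\zeta\omega)=0,\qquad\zeta(p,0)=0,\qquad|\zeta|\le1.
$$

By Stokes' theorem, we may integrate over this deformed cycle. For $y=-cu$, the exponential has modulus at most $e^{-c|k|+|k\cdot\omega|}$. The Gaussian factor in $\hat g_\ell$ then gives (D1). ∎

**Proposition 7 (No faster decay).** *Let $f_0\in\mathcal P_D$ be regular and let $O$ be small. For every $k\ne0$ and $L>0$,*

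$$
\mathbb P_f\big(|\hat F(k)|\le e^{-L|k|}\big)\le Ce^{-cL}.
$$

*Proof.* For complex $f$ near $f_0$, move each point of $\Sigma$ along its complex normal line onto $\{f=0\}$. This gives a cycle $\Sigma_f$. By (A2), $\hat F(k)$ extends holomorphically to a fixed complex neighborhood of $O$, where it is bounded by $e^{C|k|}$.

In view of (B2), it suffices to find a point in a fixed compact part of this neighborhood where $|\hat F(k)|\ge e^{-C|k|}$.

Let $\Omega_f=d\theta_1\wedge\dots\wedge d\theta_d/df$ be the residue form, and orient $\Sigma$ so that it restricts to $dS/|\nabla f|$. The derivative of $\hat F(k)$ with respect to the constant term of $f$ is $2(2\pi)^{-d}\Pi_k(f)$, where

$$
\Pi_k(f)=\int_{\Sigma_f}e^{-ik\cdot\theta}\,\Omega_f .
$$

By Cauchy's estimate, it suffices to find such a point for $\Pi_k$.

*A Lefschetz pencil.* In the variables $z_j=e^{i\theta_j}$, the complexification of $\mathcal P_D$ is the space of sections of the very ample bundle $\mathcal O(2D,\dots,2D)$ on $X=(\mathbb{CP}^1)^d$. Take a generic $f_1\in O$ and a generic complex $q$. Let $Y_t\subset X$ be the zero locus of $f_1+tq$, for $t\in\mathbb{CP}^1$.

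This is a Lefschetz pencil: $Y_0$ is smooth, and each singular member has a single ordinary double point. We use two classical facts [16,17]:

- The vanishing cycles span the kernel of $H_{d-1}(Y_0)\to H_{d-1}(X)$.
- Transport around a singular member with vanishing cycle $\Delta$ changes a cycle $\Sigma$ by $\pm\langle\Sigma,\Delta\rangle\Delta$. The change is supported near the double point.

The dual varieties of $X$ and of the closed strata of $X\setminus(\mathbb C^*)^d$ are irreducible, and they are distinct by biduality. The generic pencil therefore meets them at distinct points. In particular, each singular member has its double point in $(\mathbb C^*)^d$ and is transversal to these strata. Cycles can thus be transported inside $(\mathbb C^*)^d$ along paths avoiding finitely many values of $t$, and the second fact holds there.

*A vanishing cycle meets $\Sigma$.* Since $D\ge1$, the form $d\theta_1\wedge\dots\wedge d\theta_d/f_1$ has no poles on $X$ other than a simple pole along $Y_0$. Its residue $\Omega_{f_1}$ therefore defines a class in $H^{d-1,0}(Y_0)$.

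The Gysin image of this class lies in $H^{d,1}(X)$, which is zero for $d\ge2$. Its Poincaré dual is thus a linear combination of vanishing cycles. But $\int_{\Sigma_{f_1}}\Omega_{f_1}>0$. Hence $\langle\Sigma_{f_1},\Delta\rangle\ne0$ for some vanishing cycle $\Delta$.

*The lower bound.* Suppose $\Delta$ shrinks to the point $\theta_*$ at $t=t_*$. In Morse coordinates for $-f_1/q$, it is a sphere of radius $\sqrt{t-t_*}$. Rescaling this sphere gives

$$
\int_{\Delta_t}e^{-ik\cdot\theta}\,\Omega_{f_1+tq}=(t-t_*)^{d/2-1}h_k(t),\qquad h_k(t_*)=c_*e^{-ik\cdot\theta_*}.
$$

Here $h_k$ is holomorphic on a disc around $t_*$, and both the disc and the constant $c_*\neq0$ are independent of $k$. By the maximum principle, $|h_k|\ge e^{-C|k|}$ somewhere on a fixed small circle around $t_*$.

Continue $\Pi_k$ from $t=0$ to this circle and then twice around it. The two resulting branches differ by a nonzero integer multiple of the last integral. Hence $|\Pi_k|\ge e^{-C|k|}$ somewhere on this fixed path.

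On a finite chain of discs covering the path, the cycles stay in a compact subset of $(\mathbb C^*)^d$. Thus $|\Pi_k|\le e^{C|k|}$ on the chain. The three-circles theorem carries the lower bound, with a larger $C$, back to a point of a fixed small disc around $t=0$. ∎

**Theorem 2 (Transversal readouts).** *Let $(f,\omega)$ have an absolutely continuous law on $\mathcal P_D\times\mathbb R^d$ concentrated on transversal pairs. Then $\ln\alpha^+\asymp\lambda^{2/(2d-1)}$.*

*Proof.* Put $K=\lambda^{2/(2d-1)}$, so that $\lambda K^{-(d-1)}=\sqrt K$. Fix a large $L$.

By (B1), with probability at least $1-C/L$, every $l$ with $0<|l|\le K$ has $|\lambda\,l\cdot\omega|\ge\sqrt K/L$. Equations (A1) and (D1) then give $\mathbb E_\phi G(1/2)\le Ce^{-c_LK}$. Markov's inequality and Proposition 1(c) prove the lower bound.

For the upper bound, apply Proposition 2 with $\ell=K^{d-1}$. It supplies a mode $k$, independent of $f$, with

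$$
|k|\le L^CK,\qquad \tfrac12\sqrt K\le\lambda\,k\cdot\omega\le\sqrt K.
$$

By Proposition 7, $|\hat g_\lambda(k)|\ge e^{-C_LK}$ with probability at least $1-C/L$.

By (D1), $\kappa(\phi)=\sum_l\hat g_\lambda(l)e^{il\cdot\phi}$ is holomorphic and bounded on a fixed complex strip around $\mathbb T^d$, uniformly in $\lambda$. Its maximum modulus on $\mathbb T^d$ is at least $|\hat g_\lambda(k)|$. Thus (B2) gives $|\kappa|\ge e^{-C_L'K}$ with probability at least $1-C/L$. Proposition 1(b) concludes the proof. ∎

## Appendix E: Two tones

Here we compute the exact decay rate for $F=\operatorname{sgn}(\sin\theta_1+a\sin\theta_2)$.

Insert the Jacobi–Anger expansion into $\operatorname{sgn}y=\frac2\pi\int_0^\infty\sin(xy)\,dx/x$. For $m,n\ge0$, this shows that $\hat F(\pm m,\pm n)$ vanishes when $m+n$ is even. Otherwise its modulus is $\frac2\pi|I_{mn}|$, where the Weber–Schafheitlin formula gives [9,18]

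$$
I_{mn}=\int_0^\infty J_m(x)J_n(ax)\,\frac{dx}x=\frac{\Gamma(\frac{m+n}2)}{2\,n!\,\Gamma(\frac{m-n}2+1)}\;y(a), \tag{E1}
$$

$$
y(a)=a^n\,{}_2F_1\Big(\frac{n+m}2,\frac{n-m}2;n+1;a^2\Big).
$$

**Proposition 8 (Decay rate).** *Let $0<a<\min(1,1/\beta)$ and $\beta\ne1$. If $n\to\infty$ and $m/n\to\beta$ with $m+n$ odd, then $n^{-1}\ln|I_{mn}|\to-\tau$, with $\tau>0$ given by (6).*

*Proof.* The hypergeometric equation reads

$$
(x\partial_x)^2y=n^2\rho_n(x)^2y,\qquad\rho_n(x)^2=\frac{1-(m/n)^2x^2}{1-x^2}.
$$

For large $n$ we have $\rho_n\ge c$ and $|\rho_n'(x)|\le Cx$ on $[0,a]$. The solution $y$ starts positive and increasing. It remains so because it is convex in $\ln x$ while positive.

Thus $Z=xy'/(ny)$ is positive, with $Z(0)=1$. The difference $E=Z-\rho_n$ satisfies

$$
xE'=-n(Z+\rho_n)E-x\rho_n',\qquad E(0)=0 .
$$

It follows that $|E(x)|\le C\int_0^x(\xi/x)^{cn}\xi\,d\xi\le Cx^2/n$. Regarding $\rho$ and $\tau$ as functions of the amplitude, we obtain

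$$
\frac1n\ln y(a)\to\ln a+\int_0^a\frac{\rho(x)-1}x\,dx .
$$

Direct differentiation and expansion of (6) give $a\,\partial_a\tau=-\rho$ and

$$
\lim_{a\to0}(-\tau-\ln a)=\frac{\beta+1}2\ln\frac{\beta+1}2-\frac{\beta-1}2\ln\frac{|\beta-1|}2 .
$$

By Stirling's formula, the right side is the exponential rate of the prefactor in (E1). When $\beta<1$, one first applies the reflection formula at the half-integer $(m-n)/2+1$. Adding the two rates gives $-\tau$.

Finally, $\tau$ decreases strictly in $a$ and tends to zero as $a\to\min(1,1/\beta)$. Hence $\tau>0$. ∎

**Theorem 3 (Two tones).** *Fix $0<a<\min(1,1/\beta)$. Suppose $\beta$ is Diophantine, meaning that $|m-\beta n|\ge cn^{-C}$ for all integers $m$ and $n\ge1$. Then (7) holds in probability over uniform phases. If $\beta$ is badly approximable, then $\Lambda$ is of order $\lambda^{2/3}$.*

*Proof.* The Diophantine condition gives $\Lambda\ge\lambda^c$ for large $\lambda$. Two consecutive convergents $m/n$ of $\beta$ have determinant $\pm1$, so at least one has $m+n$ odd. Hence $\Lambda=o(\lambda^2)$.

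For badly approximable $\beta$, there is such a convergent with $n$ of order $\lambda^{2/3}$, and always $|m-\beta n|\ge c/n$. This proves the last claim.

Put $\omega=(1,\beta)$ and $\nu_l=\lambda\,l\cdot\omega$, and let

$$
\mathcal R=\{l\ \text{odd}:\ |l|\le C_0\Lambda,\ \nu_l^2\le C_0\Lambda\}.
$$

For large $C_0$, this set contains $(m,-n)$ for a minimizer in (7). By (D1), the modes outside $\mathcal R$ contribute at most $e^{-\Lambda}$ to $\sum_l|\hat g_{\lambda\sqrt v}(l)|$, for every $v\in[\frac12,1]$.

On $\mathcal R$ we have $l\cdot\omega\to0$ uniformly. Its elements are therefore of the form $\pm(m,-n)$, with $n\to\infty$ and $m/n\to\beta$ uniformly. The same observation applied to differences shows that their second coordinates are separated by gaps tending to infinity. Hence $|\mathcal R|=o(\Lambda)$.

The Diophantine condition gives $|\nu_l|=e^{o(\Lambda)}$ on $\mathcal R$. By Proposition 8, uniformly on $\mathcal R$,

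$$
|\hat g_{\lambda\sqrt v}(l)|^2=\exp\big[-2\tau n-v\lambda^2(m-\beta n)^2+o(\Lambda)\big].
$$

It follows that $\mathbb E_\phi G(v)\le e^{-v\Lambda+o(\Lambda)}$. Markov's inequality and Proposition 1(c), with $v$ arbitrarily close to one, give the lower bound in (7).

For the upper bound we use Nazarov's form of Turán's lemma [19]. A trigonometric polynomial $p$ on the circle, with $T$ nonzero coefficients $c_j$, satisfies

$$
\max_j|c_j|\le(C/|A|)^{T-1}\sup_A|p|
$$

for every measurable set $A$ of positive measure.

Apply this to $\sum_{l\in\mathcal R}\hat g_\lambda(l)e^{il\cdot\phi}$ as a function of $\phi_2$, at fixed $\phi_1$. It has $T=o(\Lambda)$ terms, and its largest coefficient is $e^{-\Lambda/2+o(\Lambda)}$. Outside a set of phases of arbitrarily small fixed measure, we obtain $\kappa^2\ge e^{-\Lambda-o(\Lambda)}$. Since $\ln\lambda=o(\Lambda)$, Proposition 1(b) completes the proof. ∎
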